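# An Exponential Computational–Statistical Gap for Best Arm Identification in Graphical Bilinear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graphical bilinear bandit, a learner places $d$-dimensional arms on the nodes of a graph, and each edge returns a noisy bilinear reward. The best joint arm is NP-hard to find, so the standard goal is a joint arm that is optimal within a factor $1/2$. We show that for this goal polynomial running time has an exponential statistical cost. With $m$ edges and noise level $\sigma$, the coefficient of $\sigma^2/m$ in the number of rounds is $O(d^3)$ when computation is unlimited. For polynomial-time learners it is $\exp(d^{\Theta(1)})$. On graphs of maximum degree $D$, the worst-case loss is a factor $D$, up to logarithms, already in dimension $\mathrm{polylog}(D)$. The lower bounds assume that Unique Games are hard. They rest on a new family of reward matrices of rank at most $d$ for which the ratio $1/2+\exp(-d^{\Omega(1)})$ is intractable.

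## 1. Introduction

An operator who tunes the antennas of a cellular network, or the turbines of a wind farm, spends two resources. Trials reveal how neighboring devices interact, and computation turns this knowledge into a configuration of the whole system. The graphical bilinear bandit of Rizk et al. (2021) models both. Given a graph $\mathcal G=(V,E)$ with $m$ edges, each round has two steps:

1. the learner gives every node $i$ an arm $x^{(i)}$ from a finite set $\mathcal X\subset\mathbb R^d$;
2. every edge $(i,j)$ reveals $x^{(i)\top}\mathbf M_\star x^{(j)}$ plus noise of level $\sigma$, where $\mathbf M_\star$ is unknown.

Rizk et al. showed that the best joint arm is NP-hard to compute. They gave an efficient learner that finds a $1/2$-best joint arm in about $\sigma^2d^2/(m\Delta^2)$ rounds, where $\Delta$ is the gap between the two largest edge rewards.

The factor $\Delta^{-2}$ can be arbitrarily large, and it is statistically unnecessary. Estimating the rewards to constant accuracy and then searching exhaustively gives a $1/2$-best joint arm with a cost polynomial in $d$. Can an efficient learner also pay only a polynomial in $d$?

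We prove that it cannot. The following table gives the worst-case coefficient of $\sigma^2/m$ in the number of rounds, for a fixed confidence and a fixed target ratio $\alpha$.

| Target | Unlimited computation | Polynomial time |
|---|---|---|
| $\alpha<1/2$ | $O(d^3)$ | $O(d^3)$ |
| $\alpha=1/2$ | $O(d^3)$ | $\exp(d^{\Theta(1)})$ |
| $1/2<\alpha<1$ | $O(d^3)$ | impossible for large $d$ |

The cost at $\alpha=1/2$ is governed by the margin by which an efficient algorithm can exceed $1/2$, because the estimation error has to fit inside that margin. Section 4 shows that the margin is $\exp(-d^{\Theta(1)})$. Section 5 converts this into upper and lower bounds on the number of rounds. Section 6 describes the role of the graph. Complete proofs are in the appendices.

## 2. Related Work

**Graphical bilinear bandits.** Rizk et al. (2021) adapted the G-allocation of Soare et al. (2014) through a product design, which we reuse. Rizk et al. (2022) obtained an approximate regret of order $\sqrt{mT}$ by optimizing a pair of arms over a fixed cut. Both works derive hardness from Max-Cut. That reduction cannot explain a barrier at $1/2$, since its instances admit the ratio $0.878$ (Goemans and Williamson, 1995).

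**Graph homomorphisms.** For known $0/1$ rewards on $K$ arms, the problem is maximum graph homomorphism. Langberg et al. (2006) obtained the ratio $1/2+\Omega(1/(K\log K))$ and gave average-case evidence against any constant above $1/2$. Our algorithm follows their approach of extracting a large cut from a coloring. Nakajima and Živný (2024) also separate targets with and without triangles. These results do not concern the rank. A hardness result with margin $1/\mathrm{poly}(K)$ and rank comparable to $K$ could only give a lower bound polynomial in $d$.

**Hardness of approximation.** Our reduction follows the scheme of Khot et al. (2007), developed in general by Raghavendra (2008). It uses the invariance principle of Mossel et al. (2010) and degree reduction by sampling, as in Trevisan (2001). The new ingredient is the reward matrix.

**Low-rank constructions.** Briët et al. (2015) studied the graph joining binary strings that differ in exactly a quarter of their coordinates. Its negative eigenvalues are exponentially small relative to its degree, yet a low-degree polynomial separates edges from equal pairs. We borrow this use of an exact slice. Their graph has many triangles, which would make our problem easy. We remove triangles with a moment curve, in the spirit of Alon (1994).

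**Computation versus samples.** Such tradeoffs go back to Decatur et al. (2000). Blanc et al. (2025) derived them from NP-hardness for specially built concept classes, by simulating a learner that uses few samples. We use a simulation argument too. Brukhim et al. (2025) built a bandit class that is learnable with two queries but not in polynomial time. Our gap occurs in an existing model, at its standard guarantee, where efficient learning is possible.

## 3. Preliminaries and Notations

The graph is simple, has $n$ nodes, and has maximum degree at most $D$, where $D\ge2$. Each edge is counted in both directions, and $m=|E|>0$. The arm set spans $\mathbb R^d$ and $\mathbf M_\star$ is symmetric. The noise variables are independent, centered and $\sigma$-sub-Gaussian, with $\sigma$ known. The letters $c,C$, with or without indices, denote positive absolute constants.

Write $W(x,y)=x^\top\mathbf M_\star y$. We fix the scale by assuming $\max W-\min W\ge1$. The value of a joint arm, or allocation, $\mathbf x\in\mathcal X^n$ is
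$$\mathrm{val}(\mathbf x)=\frac1m\sum_{(i,j)\in E}W(x^{(i)},x^{(j)}).$$
Its maximum and minimum are $v_\star$ and $v_{\min}$. As in Rizk et al. (2021), $\mathbf x$ is **$\alpha$-best** if
$$\mathrm{val}(\mathbf x)-v_{\min}\ge\alpha(v_\star-v_{\min}).$$
Our hard instances have $v_{\min}=0$, so the lower bounds also hold for the ordinary approximation ratio.

A learner **solves the $\alpha$-problem in $T$ rounds** if, with probability at least $1-\delta$, it stops within $T$ rounds and returns an $\alpha$-best allocation. It is **efficient** if its running time is polynomial in the input size and the number of rounds. It may be randomized.

A unique game is a bipartite multigraph with a permutation $\pi_e$ of $[R]$ on each edge $e=(a,b)$. A labeling $\Lambda$ satisfies $e$ if $\Lambda(a)=\pi_e(\Lambda(b))$. The value of the game is the largest fraction of edges that one labeling satisfies. Our lower bounds use the following statement.

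> **(UG)** For every $\zeta\in(0,1/2)$ there is an $R$ such that no randomized polynomial-time algorithm distinguishes unique games over $[R]$ of value at least $1-\zeta$ from those of value at most $\zeta$.

It follows from $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and the Unique Games Conjecture of Khot (2002). A recent preprint proves that conjecture (OpenAI, 2026), which makes (UG) equivalent to $\mathsf{NP}\not\subseteq\mathsf{BPP}$. We use the preprint for nothing else.

## 4. The Margin above One Half

### 4.1 A Margin That Is Always Available

> **Algorithm 1.** Input: $\mathcal G$, $\mathcal X$, an estimate $\hat W$ of $W$.
> 1. Let $\Pi_2$ be the best bipartition of $V$ among the greedy one and $O(g^{-1}\log(1/\delta))$ runs of the algorithm of Charikar and Wirth (2004), with $g$ as below.
> 2. Build a tripartition $\Pi_3$ greedily, adding each node to the part where it has the fewest neighbors.
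> 3. Among the allocations that are constant on each part of $\Pi_2$, or on each part of $\Pi_3$, return the best one for $\hat W$.

**Theorem 4.1.** *Let $\gamma=\max\{1/(6\sqrt D),\,81^{-d}/2\}$ and $g=c_0\gamma/\log(1/\gamma)$. Algorithm 1 runs in polynomial time. If $|\hat W-W|\le\xi$ entrywise, it returns a $(1/2+g-6\xi)$-best allocation with probability at least $1-\delta$.*

The proof is in Appendix A.1. Without a degree bound, this margin is exponentially small in $d$. We now show that a decay of this kind is unavoidable.

### 4.2 A Hard Problem in Low Dimension

The following construction is the core of the paper.

**Theorem 4.2.** *Let $k\ge4$ and $\varepsilon=(4/5)^k$. There are a set $\Omega$ with $\log|\Omega|=O(k\log k)$, a symmetric rational matrix $W\in[0,1]^{\Omega\times\Omega}$, and a symmetric Markov kernel $P$ on $\Omega$ such that:*

1. *$W$ has rank at most $k^{C}$, a zero diagonal, and a $1$ in every row;*
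2. *$\mu^\top W\mu\le1/2$ for every probability vector $\mu$;*
3. *$\mathbb E\,W(x,y)\ge1-2\varepsilon$ when $x$ is uniform and $y\sim P(x,\cdot)$;*
4. *the eigenvalues of $P$ on mean-zero functions lie in $[0,1-\varepsilon]$.*

Thus two i.i.d. arms never earn more than $1/2$, while a positive semidefinite joint law earns almost $1$. The deficit is exponentially small although the rank is polynomial.

**Sketch of proof.** An arm has $2k$ coordinates, each a vertex of a directed expander. A step moves exactly $k$ coordinates, all forward or all backward. Because half of the coordinates stay in place, a character can have a negative eigenvalue only if it involves many coordinates, and then the eigenvalue is exponentially small. The signed displacement, divided by $k$, has low rank. It equals $\pm1$ after one step and $0$ or $\pm2$ after two steps. A polynomial of constant degree can therefore reward one step and give exactly zero to two steps, which leads to property 2. See Appendix A.2.

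For a small enough absolute constant $c$, define
$$\Phi(d,D)=\min\left\{\frac{D}{\log^2D},\ \exp(d^{c})\right\}.$$

**Theorem 4.3.** *Assume (UG), and let $d$ and $D$ exceed an absolute constant. There is a $k$ such that the matrix of Theorem 4.2 has rank at most $d/2$ and $\varepsilon\le C\,\Phi(d,D)^{-1/2}$, and such that no randomized polynomial-time algorithm distinguishes, for this matrix and graphs of maximum degree at most $D$, between*
$$\textsf{YES}:\ v_\star\ge1-5\varepsilon\qquad\text{and}\qquad\textsf{NO}:\ v_\star\le\tfrac12+4\varepsilon .$$

**Sketch of proof.** Two standard Gaussian vectors with a positive semidefinite cross-covariance are conditionally i.i.d. By the invariance principle and properties 2 and 4, strategies without an influential coordinate therefore earn about $1/2$ at most. By property 3, dictators earn almost $1$. See Appendix A.3.

Together, Theorems 4.1 and 4.3 show that the best ratio attainable in polynomial time in dimension $d$ is $1/2+\exp(-d^{\Theta(1)})$.

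## 5. The Number of Rounds

### 5.1 Upper Bounds

We estimate $W$ with a product G-allocation played across a cut. We then apply either exhaustive search or Algorithm 1.

**Theorem 5.1.** *The $\alpha$-problem can be solved in*
$$O\!\left(d^4+\frac{\sigma^2}{m}\,d^2\Big(d+\log\frac1\delta\Big)\,S\right)$$
*rounds in each of the following cases:*

1. *$\alpha<1$ and $S=(1-\alpha)^{-2}$, with unlimited computation;*
2. *$\alpha<1/2$ and $S=(1/2-\alpha)^{-2}$, efficiently;*
3. *$\alpha=1/2$ and $S=\min\{D\log^2D,\ e^{Cd}\}$, efficiently.*

*These learners only use the average of the $m$ rewards of each round.*

The proof is in Appendix B.1.

### 5.2 Lower Bound for Efficient Learners

We can now state the main result.

**Theorem 5.2.** *Assume (UG). Fix $d$ and $D$ above an absolute constant, $\delta\in(0,1/10]$ and an integer $j\ge1$. Let the noise be Gaussian with variance $\sigma^2=m^j$. There are an arm set in $\mathbb R^d$ and symmetric matrices $\mathbf M_1,\mathbf M_2$, each with minimum reward $0$ and maximum reward $1$, with the following property. No efficient learner solves the $1/2$-problem in*
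$$c\,\frac{\sigma^2}{m}\,\min\left\{\frac{D}{\log^2D},\ \exp(d^{c})\right\}\log\frac1\delta$$
*rounds for both matrices on all graphs of maximum degree at most $D$. This holds even if the learner sees every edge reward and knows that $\mathbf M_\star\in\{\mathbf M_1,\mathbf M_2\}$.*

**Sketch of proof.** Take two orthogonal copies of the hard arm set, and shrink the rewards of one copy by a factor $1-100\varepsilon$. A learner with too few rounds cannot tell which copy was shrunk. It must then sometimes return an allocation that is $1/2$-best in both cases, and such an allocation certifies that the graph is not a NO instance. See Appendix B.2.

**On the noise level.** For fixed $d,\delta$ and $\sigma$, Theorem 5.1 gives $O(d^4)$ rounds once $m$ is large. The coefficient of $\sigma^2/m$ is therefore visible on large graphs only when the noise grows with $m$. The case $\sigma^2=m$ covers a learner who observes $\mathrm{val}(\mathbf x)$ with standard Gaussian noise. In that model, at fixed confidence, $O(d^4)$ rounds suffice with unlimited computation, while efficient learners need $\exp(d^{\Theta(1)})$ rounds.

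**On the gap $\Delta$.** In our instances the two largest distinct rewards differ by $\Delta=100\varepsilon$, and the proof gives the bound $\Omega(\sigma^2\log(1/\delta)/(m\Delta^2))$. So the factor $\Delta^{-2}$ in the bound of Rizk et al. (2021) can be necessary for efficient learners, even when $\Delta$ is exponentially small.

The same instances bound the $1/2$-regret $m\sum_{t\le T}(v_\star/2-\mathrm{val}(\mathbf x_t))$ of Rizk et al. (2022).

**Corollary 5.3.** *Assume (UG). Fix large $d,D$ and a horizon $1\le T\le c\,\Phi(d,D)$, and let the noise be Gaussian with $\sigma^2=m$. No efficient learner has expected $1/2$-regret below $\sigma\sqrt{mT}/20$ on all instances of dimension $d$, degree at most $D$, and rewards in $[0,1]$ with range $1$.*

The proof is in Appendix B.3. With unlimited computation, running Theorem 5.1 with $\delta=1/T$ and then committing gives regret $O(m(d^4+d^2\log T))$ on these instances.

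## 6. Influence of the Graph Structure on the Gap

Table 1 gives the factor $S$ of Theorem 5.1 for efficient learners at $\alpha=1/2$. The first two rows are proved in Appendix C.

| Graph | Margin attained | $S$ |
|---|---|---|
| Star, circle, matching | $\ge1/6$ | $O(1)$ |
| Complete | $\ge1/58$ | $O(1)$ |
| Maximum degree $D$ | $\Omega(1/(\sqrt D\log D))$ | $O(D\log^2D)$ |
| Arbitrary | $e^{-O(d)}$ | $e^{O(d)}$ |

*Table 1: The cost of polynomial running time for several families of graphs.*

None of the four graphs analyzed by Rizk et al. (2021) shows the gap. The third row is tight up to logarithmic factors. Indeed, take $d=\lceil(\log D)^{1/c}\rceil$ and fix $\delta$. The coefficient of $\sigma^2/m$ is then at most $\mathrm{polylog}(D)$ with unlimited computation. For efficient learners it lies between $\Omega(D/\log^2D)$ and $D\,\mathrm{polylog}(D)$.

The hard graphs have $m=\Theta(nD)$. On them, up to logarithmic factors, an efficient learner divides its number of rounds by the number of nodes, while an unrestricted learner divides it by the number of edges.

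## 7. Conclusion

At the ratio $1/2$, bilinear rewards allow either polynomial running time or a sample complexity polynomial in $d$, but under (UG) not both. We determined the loss up to logarithmic factors as a function of the degree. As a function of the dimension it lies between $\exp(d^{c})$ and $\exp(Cd)$. We did not optimize $c$, and the true exponent remains open.

## A. The Margin above One Half

### A.1 Proof of Theorem 4.1

We use two published results.

- **Charikar and Wirth (2004).** If a graph has a cut containing a fraction $1/2+\theta$ of its edges, a randomized polynomial-time algorithm finds a cut of expected fraction $1/2+\Omega(\theta/\log(1/\theta))$.
- **Shearer (1992).** A triangle-free graph with $e$ undirected edges and degrees $d_i$ has a cut of size at least $e/2+\frac1{8\sqrt2}\sum_i\sqrt{d_i}$. If all $d_i\le D$, this is a fraction at least $1/2+1/(6\sqrt D)$.

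**The partitions.** By the greedy rule, $\Pi_2$ cuts a fraction $\kappa\ge1/2$ of the edges and $\Pi_3$ cuts at least $2/3$. Choose $c_0$ so that $g\le\gamma/40$ and the Charikar–Wirth guarantee for $\theta\ge\gamma/2$ is at least $1/2+2g$. One run then reaches $1/2+g$ with probability at least $2g$. So, with probability at least $1-\delta$,
$$\text{if some cut has fraction at least }\tfrac12+\tfrac\gamma2,\text{ then }\kappa\ge\tfrac12+g.\tag{1}$$
We may take $D\le n$, so $1/g$ is polynomial in $n$. There are at most $2|\mathcal X|^3$ candidates, so the algorithm runs in polynomial time.

**The estimation error.** Let $b$ and $w$ be the largest and smallest entries of $W$, and let $U$ and $u$ be the largest and smallest diagonal entries. Constant allocations give $v_\star-v_{\min}\ge U-u$. Placing a best pair and a worst pair across $\Pi_2$ gives $v_\star\ge(b+u)/2$ and $v_{\min}\le(w+U)/2$. Hence
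$$v_\star-v_{\min}\ge\tfrac12(b-w)-\tfrac12(v_\star-v_{\min}),\qquad\text{so}\qquad v_\star-v_{\min}\ge\tfrac13.\tag{2}$$
Using $\hat W$ loses at most $2\xi$ in value, hence at most $6\xi$ in ratio. It remains to show that the best candidate for $W$ is $(1/2+g)$-best.

**The best candidate.** If $b=u$, a constant allocation is optimal. Otherwise we rescale $W$ affinely so that $u=0$ and $b=1$, which does not change ratios. Let $v$ be the value of the best candidate. Then $v_{\min}\le0$ and $\kappa\le v\le v_\star\le1$, so
$$\frac{v-v_{\min}}{v_\star-v_{\min}}\ge\frac v{v_\star}\ge\kappa.\tag{3}$$

*Case 1: some entry is below $-3$.* Placing this pair across $\Pi_2$ gives $v_{\min}\le-1$. The ratio is at least $(v+1)/(v_\star+1)\ge3/4$.

*Case 2: a diagonal entry is at least $0.6$, or three arms, not necessarily distinct, have pairwise rewards at least $0.9$.* A constant allocation, or the three arms placed on $\Pi_3$, gives $v\ge0.6$.

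*Case 3: $v_\star\le1-\gamma/20$.* Then $v/v_\star\ge1/2+\gamma/40$.

*Case 4: none of the above.* Fix an optimal allocation, and let $\mathcal G'$ consist of the edges on which it earns at least $0.9$. By Markov's inequality, $\mathcal G'$ contains a fraction at least $1-\gamma/2$ of the edges. It is triangle-free because Case 2 fails.

The rows of $W$ lie in an affine space of dimension at most $d$, and are within sup-distance $4$ of each other. By comparing volumes, a maximal $0.1$-separated set of rows has at most $81^d$ elements. The arms therefore split into $81^d$ classes, some possibly empty, of diameter at most $0.2$. Two arms in one class satisfy $W(x,y)\le W(y,y)+0.2<0.8$, so the classes properly color $\mathcal G'$. A random balanced split of the colors cuts each edge of $\mathcal G'$ with probability $1/2+81^{-d}/2$.

Together with Shearer's bound, this gives a cut of $\mathcal G'$ of fraction at least $1/2+\gamma$. Its fraction in $\mathcal G$ is at least $(1-\gamma/2)(1/2+\gamma)\ge1/2+\gamma/2$. We conclude by (1) and (3). ∎

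### A.2 Proof of Theorem 4.2

**Step 1: one coordinate.** Choose a prime $p\in[400k^2,800k^2]$. Set
$$\Gamma=\mathbb F_p^4,\qquad A=\{(t,t^2,t^3,t^4):t\ne0\},\qquad\bar A=A\cup\{0\}\cup(-A).$$
Weil (1948) proved that $|\sum_{t\in\mathbb F_p}e^{2\pi if(t)/p}|\le(\deg f-1)\sqrt p$ for every polynomial $f$ with $1\le\deg f<p$. Hence every nontrivial character $\chi$ of $\Gamma$ satisfies
$$\big|\mathbb E_{a\in A}\chi(a)\big|\le\frac{3\sqrt p+1}{p-1}\le\frac4{\sqrt p}\le\lambda:=\frac1{5k}.\tag{4}$$

An element of $\bar A+\bar A$ is a signed sum of at most two points of $A$. Let $\omega$ map it to the sum of the signs. To see that $\omega$ is well defined, subtract two representations of the same element. This gives a relation with at most four terms. Any four distinct points of $A$ are linearly independent, by the Vandermonde determinant. So the total coefficient of each point vanishes modulo $p$, and therefore in $\mathbb Z$, since $p>4$. The two sums of signs thus agree.

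Extend $\omega$ by zero to $\Gamma$. It is odd, bounded by $2$ in absolute value, equal to $1$ on $A$, and
$$\omega(a+b)=\omega(a)+\omega(b)\qquad\text{for all }a,b\in\bar A.\tag{5}$$

**Step 2: the matrix.** Let $\Omega=\Gamma^{2k}$, so that $\log|\Omega|=O(k\log k)$. For $u\in\Omega$, define
$$\ell(u)=\frac1k\sum_{i=1}^{2k}\omega(u_i)\in[-4,4],\qquad\beta(u)=\frac{|\{i:u_i\notin\bar A\}|}{2k}.$$
By (5), only coordinates where $u_i$ or $v_i$ lies outside $\bar A$ can violate additivity, each by at most $6$. Thus
$$|\ell(u+v)-\ell(u)-\ell(v)|\le12\,(\beta(u)+\beta(v)).\tag{6}$$

Consider the even polynomial
$$h(t)=\frac{t^2(4-t^2)^2(16-t^2)^5}{9\cdot15^5}.$$
In the variable $y=t^2$, its logarithmic derivative is $\frac1y+\frac2{y-4}-\frac5{16-y}$. This function has a negative derivative on $(0,4)$ and on $(4,16)$, and it vanishes at $y=1$ and $y=8$. At these points $h$ equals $1$ and $4194304/6834375<1$.

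So $0\le h\le1$ on $[-4,4]$, and $1-h$ vanishes there only at $\pm1$, to order exactly two. Also $h$ has double zeros at $0$ and $\pm2$. Hence there is an absolute constant $C_0$ such that, on $[-4,4]$,
$$\mathrm{dist}(t,\{\pm1\})^2\le C_0(1-h(t)),\qquad h(t)\le C_0\,\mathrm{dist}(t,\{0,\pm2\})^2.\tag{7}$$

Put $C_1=C_0(2\sqrt{C_0}+24)^2$. Fix an integer $r\ge1$ with $C_1\big(\frac{C_1}{1+C_1}\big)^{r-1}\le1$, and note that $r$ does not depend on $k$. Define
$$\psi(u)=h(\ell(u))\,(1-\beta(u)),\qquad W(x,y)=\psi(x-y)^r.$$
The function $\psi$ is even, has rational values in $[0,1]$, and vanishes at $0$. So $W$ is symmetric with a zero diagonal.

**Step 3: the rank.** A matrix of the form $f(x_i-y_i)$ has rank at most $p^4$. The matrix $1-\beta(x-y)$ is a sum of $2k$ such matrices, and so is every affine function of $\ell(x-y)$. The polynomial $h$ is a product of $16$ real affine factors, and rank is submultiplicative under entrywise products. Therefore
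$$\operatorname{rank}W\le(2kp^4)^{17r}\le k^{C}.$$

**Step 4: property 2.** We first claim that, for all $x,y,z\in\Omega$, not necessarily distinct,
$$\text{the two smallest of }W(x,y),\ W(y,z),\ W(z,x)\text{ have sum at most }1.\tag{8}$$
Let $\psi_1\ge\psi_2\ge\psi_3$ be the values of $\psi$ at $x-y$, $y-z$ and $z-x$. Call $u$ and $v$ the differences giving $\psi_1$ and $\psi_2$. The third difference is $-(u+v)$, so $\psi_3=\psi(u+v)$.

Put $s=1-\psi_2\in[0,1]$. Then $\beta(u),\beta(v)\le s$ and $h(\ell(u)),h(\ell(v))\ge1-s$. By (7), both $\ell(u)$ and $\ell(v)$ are within $\sqrt{C_0s}$ of $\{\pm1\}$. By (6), $\ell(u+v)$ is within $2\sqrt{C_0s}+24s$ of $\{0,\pm2\}$. Applying (7) again gives
$$\psi_3\le C_1(1-\psi_2).$$
Since $\psi_3\le\psi_2$, this also gives $\psi_3\le C_1/(1+C_1)$. By the choice of $r$,
$$\psi_3^r\le C_1\psi_3^{r-1}(1-\psi_2)\le1-\psi_2\le1-\psi_2^r,$$
which proves (8).

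We finish with a weighted form of the triangle-free case of Motzkin and Straus (1965). Let $\mu$ maximize $\mu^\top W\mu$ on the simplex. The first-order conditions give $(W\mu)_x=\mu^\top W\mu$ for every $x$ in its support. Choose $x,y$ in the support with $W(x,y)$ as large as possible. By (8), $W(x,z)+W(y,z)\le1$ for every $z$ in the support. Averaging over $z\sim\mu$ gives $2\mu^\top W\mu\le1$.

**Step 5: the kernel.** Draw a uniform $k$-subset $Q$ of $[2k]$. Let the $u_i$ be independent and uniform in $A$ for $i\in Q$, and let $u_i=0$ otherwise. Multiply the whole vector $u$ by a uniform sign. Then $\beta(u)=0$ and $\ell(u)=\pm1$, so $W(x,x+u)=1$ for every $x$. This completes property 1.

The eigenvectors of the symmetric kernel $x\mapsto x+u$ are the characters $(\chi_1,\dots,\chi_{2k})$ of $\Omega$. Let $I=\{i:\chi_i\text{ is nontrivial}\}$ and $b_i=\mathbb E_{a\in A}\chi_i(a)$. The eigenvalue is
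$$\rho=\operatorname{Re}\,\mathbb E_Q\prod_{i\in Q\cap I}b_i,$$
and $|b_i|\le\lambda$ for $i\in I$ by (4). We show that $\rho\ge-\varepsilon$.

Suppose first that $|I|\le k/2$. For $J\subseteq I$,
$$\frac{\mathbb P(Q\cap I=J)}{\mathbb P(Q\cap I=\emptyset)}=\prod_{l=0}^{|J|-1}\frac{k-l}{k-|I|+l+1}\le2^{|J|}.$$
Separating the term $J=\emptyset$ gives
$$\rho\ge\mathbb P(Q\cap I=\emptyset)\,\big(2-(1+2\lambda)^{|I|}\big)\ge0,$$
because $(1+2\lambda)^{k/2}\le e^{1/5}<2$.

Suppose now that $|I|>k/2$. Put $w_i=\lambda$ for $i\in I$ and $w_i=1$ otherwise. By Maclaurin's inequality,
$$|\rho|\le\mathbb E_Q\prod_{i\in Q}w_i\le\Big(\frac1{2k}\sum_iw_i\Big)^k\le\Big(1-\frac{1-\lambda}4\Big)^k\le\varepsilon.$$

Finally, let $P$ move from $x$ to $x+u$ with probability $1-2\varepsilon$, stay at $x$ with probability $\varepsilon$, and jump to a uniform point with probability $\varepsilon$. Property 3 is immediate. The eigenvalues of $P$ on mean-zero functions are $(1-2\varepsilon)\rho+\varepsilon\in[0,1-\varepsilon]$, which is property 4. ∎

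### A.3 Proof of Theorem 4.3

Fix $k$ and the objects of Theorem 4.2. Let $\phi_0=1,\phi_1,\dots$ be a real orthonormal eigenbasis of $P$ for the uniform measure, with eigenvalues $\rho_0=1,\rho_1,\dots$.

A function on $\Omega^R$ expands as $f(x)=\sum_\nu\hat f(\nu)\prod_i\phi_{\nu_i}(x_i)$. Let $|\nu|$ be the number of nonzero entries of $\nu$, and put
$$\mathrm{Inf}_i^{\le q}(f)=\sum_{|\nu|\le q,\ \nu_i\ne0}\hat f(\nu)^2.$$
This quantity is convex in $f$. If $f$ takes values in $[0,1]$, it is at most $1$, and its sum over $i$ is at most $q$.

Let $G_{i,j}$, $j\ge1$, be independent standard Gaussians. Set $G_{i,0}=1$ and $G_\nu=\prod_iG_{i,\nu_i}$. We use the following consequence of Mossel et al. (2010, Theorem 3.20).

> **Invariance principle.** For every finite $\Omega$, $\varrho\in(0,1)$ and $\xi>0$, there are $\tau>0$ and $q$, independent of $R$, with the following property. If $f:\Omega^R\to[0,1]$ has $\mathrm{Inf}_i^{\le q}(f)\le\tau$ for all $i$, then $Y=\sum_\nu\varrho^{|\nu|}\hat f(\nu)G_\nu$ satisfies $\mathbb E\,\mathrm{dist}(Y,[0,1])^2\le\xi$.

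Below, $(x,y)\sim P^{R}$ means that $x$ is uniform in $\Omega^R$ and that $y_i\sim P(x_i,\cdot)$ independently.

**Lemma A.1.** *There are $\tau$ and $q$, depending only on $k$, with the following property. Let $F=(F_z)_{z\in\Omega}$ map $\Omega^R$ to probability vectors, with $\mathrm{Inf}_i^{\le q}(F_z)\le\tau$ for all $i$ and $z$. Then*
$$\mathbb E_{(x,y)\sim P^R}\,F(x)^\top WF(y)\le\tfrac12+\varepsilon.$$

*Proof.* Take $\varrho=\sqrt{1-\varepsilon}$, and take $\xi$ with $|\Omega|\sqrt\xi+|\Omega|^2\xi\le\varepsilon$. Let $\tau,q$ be given by the invariance principle. Let $G'_{i,j}$ be a standard Gaussian with correlation $\sqrt{\rho_j}/\varrho$ with $G_{i,j}$, independently for different pairs $(i,j)$. This correlation lies in $[0,1]$ by property 4. With $\rho_\nu=\prod_i\rho_{\nu_i}$, define the random vectors
$$Y=\sum_\nu\varrho^{|\nu|}\hat F(\nu)G_\nu,\qquad Z=\mathbb E[Y\mid G']=\sum_\nu\sqrt{\rho_\nu}\,\hat F(\nu)G'_\nu.$$
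By orthonormality,
$$\mathbb E\,F(x)^\top WF(y)=\sum_\nu\rho_\nu\,\hat F(\nu)^\top W\hat F(\nu)=\mathbb E\,Z^\top WZ.$$

Split $Z=Z^+-Z^-$ into its positive and negative parts, and let $s=\|Z^-\|_1$. Jensen's inequality and the invariance principle give $\mathbb E(Z_z^-)^2\le\mathbb E(Y_z^-)^2\le\xi$, so $\mathbb Es^2\le|\Omega|^2\xi$.

The coordinates of $Z$ sum to $1$, because those of $F$ do. Hence $\|Z^+\|_1=1+s$. Since $W\ge0$ entrywise, property 2 gives
$$Z^\top WZ\le(Z^+)^\top WZ^++(Z^-)^\top WZ^-\le\tfrac12(1+s)^2+\tfrac12s^2=\tfrac12+s+s^2.$$
Taking expectations proves the lemma. ∎

**The weighted graph.** Fix $0<\zeta<\min\{\varepsilon/2,\ \varepsilon\tau^2/(4q|\Omega|)\}$, and take a unique game with edge set $\mathcal E$ over the alphabet $[R]$ given by (UG). Let
$$V=\mathcal E\times\Omega^R\times[D^2].$$
A node $(e,x,l)$ is called a *copy of $(b,x)$* if $b$ is the right endpoint of $e$. Draw a pair of nodes as follows.

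1. Let $a$ be the left endpoint of a uniform edge of the game.
2. Draw independent uniform edges $e=(a,b)$ and $e'=(a,b')$ at $a$, and draw $(x,y)\sim P^R$.
3. Output independent uniform copies of $(b,x\circ\pi_e)$ and $(b',y\circ\pi_{e'})$, where $(x\circ\pi)_i=x_{\pi(i)}$.

Each of the two nodes is uniform on $V$. The *weighted value* of an allocation is its expected reward on this pair.

**Completeness.** Suppose $\Lambda$ satisfies a fraction $1-\zeta$ of the game. Give every copy of $(b,x)$ the arm $x_{\Lambda(b)}$. With probability at least $1-2\zeta$, both $e$ and $e'$ are satisfied, and the two arms are then $x_{\Lambda(a)}$ and $y_{\Lambda(a)}$. By property 3, the weighted value is at least $1-3\varepsilon$.

**Soundness.** Suppose the game has value at most $\zeta$, and fix an allocation. Let $f_b(x)$ be the law of the arm of a uniform copy of $(b,x)$. Let $F_a(x)$ be the average of $f_b(x\circ\pi_e)$ over the edges $e=(a,b)$ at $a$. The weighted value equals $\mathbb E_a\mathbb E_{x,y}F_a(x)^\top WF_a(y)$.

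Call $a$ *bad* if $\mathrm{Inf}_i^{\le q}(F_{a,z})>\tau$ for some $i$ and $z$, and in that case label it with such an $i$. By convexity, a fraction at least $\tau/2$ of the edges $e=(a,b)$ at a bad vertex have $\pi_e^{-1}(i)$ in the list
$$L_b=\{i':\ \mathrm{Inf}_{i'}^{\le q}(f_{b,z})\ge\tau/2\text{ for some }z\}.$$
Each list has at most $2q|\Omega|/\tau$ elements. Label $b$ with a uniform element of $L_b$ if this list is nonempty.

If bad vertices had probability at least $\varepsilon$, this labeling would satisfy an expected fraction at least $\varepsilon\tau^2/(4q|\Omega|)>\zeta$ of the game. So they have probability less than $\varepsilon$, and Lemma A.1 bounds the weighted value by $1/2+2\varepsilon$.

**Reducing the degree.** Suppose $D\ge C_2\varepsilon^{-2}\log|\Omega|$ for a large constant $C_2$. Let $n=|V|$, and draw $N=\lfloor Dn/4\rfloor$ independent pairs. By Hoeffding's inequality, except with probability $2|\Omega|^ne^{-2\varepsilon^2N}\le1/20$, the empirical value of every allocation is within $\varepsilon$ of its weighted value.

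Delete a pair in each of the following three situations.

- It is a loop. This has probability at most $D^{-2}$.
- It coincides with another pair as an unordered pair. This has probability at most $2N/(nD^2)\le1/(2D)$.
- One of its nodes lies in at least $D$ other pairs. The number of other pairs at a node is binomial with mean at most $D/2$. By Chebyshev's inequality, this has probability at most $4/D$.

So each pair is deleted with probability at most $6/D$. By Markov's inequality, at most $\varepsilon N$ pairs are deleted, except with probability $6/(D\varepsilon)\le1/20$. Such a deletion changes every value by at most $\varepsilon$.

The remaining graph is simple and has maximum degree at most $D$. With probability at least $9/10$, it has $m=\Theta(nD)$, and it has $v_\star\ge1-5\varepsilon$ in the completeness case and $v_\star\le1/2+4\varepsilon$ in the soundness case. For fixed $k$ and $D$, the reduction takes polynomial time.

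**Choosing $k$.** Take the largest $k$ such that $2k^{C}\le d$ and $C_3k^2(25/16)^k\le D$. Here $C$ is the constant of Theorem 4.2, and $C_3$ is large enough to ensure the condition on $D$ above. One of the two inequalities fails at $k+1$. If the first fails, then $\varepsilon^{-2}=(25/16)^k\ge\exp(d^{c})$. If the second fails, then $\varepsilon^{-2}=\Omega(D/\log^2D)$, because $k=O(\log D)$. In both cases $\varepsilon^{-2}=\Omega(\Phi(d,D))$. ∎

## B. The Number of Rounds

### B.1 Proof of Theorem 5.1

The Frank–Wolfe method finds in polynomial time a distribution $\mu$ on $\mathcal X$ such that $\Sigma=\sum_x\mu_xxx^\top$ satisfies $x^\top\Sigma^{-1}x\le2d$ for all $x\in\mathcal X$ (Khachiyan, 1996). Carathéodory's reduction brings its support down to $d^2+1$ arms without changing $\Sigma$.

Take a greedy cut $(V_1,V_2)$. Let $\kappa\ge1/2$ be the fraction of crossing edges, and let $\kappa_1,\kappa_2$ be the fractions inside the two parts. To measure $W(x,x')$, play three allocations: $x$ on $V_1$ and $x'$ on $V_2$, then $x$ everywhere, then $x'$ everywhere. If $y_0,y_1,y_2$ are the three average rewards, then
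$$(y_0-\kappa_1y_1-\kappa_2y_2)/\kappa$$
has mean $W(x,x')$ and sub-Gaussian variance proxy at most $5\sigma^2/m$.

Measure each pair $\lceil t\mu_x\mu_{x'}\rceil$ times, which takes $O(t+d^4)$ rounds. Let $\hat{\mathbf M}$ be the least-squares estimate. The design matrix dominates $t\,\Sigma\otimes\Sigma$. So for $y,y'$ in $B=\mathrm{conv}(\pm\mathcal X)$, the error $y^\top(\hat{\mathbf M}-\mathbf M_\star)y'$ is centered with variance proxy at most $20\sigma^2d^2/(mt)$.

In the norm whose unit ball is $B$, the set $B$ has a $1/4$-net of size at most $9^d$. The largest absolute value of a bilinear form on $B\times B$ is at most twice its largest absolute value on pairs of net points. By a union bound, all rewards are estimated within $\xi$, with probability at least $1-\delta/2$, for
$$t=O\!\left(\frac{\sigma^2d^2(d+\log(1/\delta))}{m\xi^2}\right).$$

For case 1, take $\xi=(1-\alpha)/6$, search exhaustively, and use (2). For cases 2 and 3, apply Theorem 4.1 at confidence $\delta/2$, with $\xi=(1/2-\alpha)/6$ and $\xi=g/6$ respectively. We have $g^{-2}=O(\min\{D\log^2D,\ e^{Cd}\})$. ∎

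### B.2 Proof of Theorem 5.2

**The two instances.** Take $W$ and $\varepsilon$ from Theorem 4.3, and let $\eta=100\varepsilon$. We have $\eta\le1$ because $d$ and $D$ are large. Let $d'\le d/2$ be the rank of $W$, and let $J$ index $d'$ linearly independent rows. Since $W$ is symmetric, $W_{JJ}$ is invertible and $W=W_{\cdot J}W_{JJ}^{-1}W_{J\cdot}$. The columns $x_z$ of $W_{J\cdot}$ are therefore nonzero, span $\mathbb R^{d'}$, and satisfy $W(z,z')=x_z^\top\mathbf Bx_{z'}$ with $\mathbf B=W_{JJ}^{-1}$.

In $\mathbb R^{d'}\times\mathbb R^{d'}\times\mathbb R^{d-2d'}$, take as arms all $(x_z,0,0)$, all $(0,x_z,0)$, and the standard basis of the third factor. Set
$$\mathbf M_1=\mathrm{diag}(\mathbf B,\ (1-\eta)\mathbf B,\ 0),\qquad\mathbf M_2=\mathrm{diag}((1-\eta)\mathbf B,\ \mathbf B,\ 0).$$
Both have minimum reward $0$ and maximum reward $1$. Since $\ell$ and $\beta$ take values in $\frac1{2k}\mathbb Z$, (7) shows that every entry of $W$ below $1$ is at most $1-\Omega(k^{-2})$. For large $k$, the second largest reward is thus $1-\eta$, as stated in Section 5.2.

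**Certificates.** For an allocation, let $a$ be the total $W$-reward of the edges with both arms in the first copy, divided by $m$. Define $b$ in the same way for the second copy. The values under the two matrices are
$$\mathrm{val}_1=a+(1-\eta)b,\qquad\mathrm{val}_2=(1-\eta)a+b.\tag{9}$$
Put $v_0=1/2+4\varepsilon$, and call the allocation a *certificate* if $a+b>v_0$. This can be checked in polynomial time.

Merge the two copies and replace the remaining arms arbitrarily. This gives an allocation in $\Omega^n$ whose $W$-value is at least $a+b$. Hence a NO graph has no certificate.

On a YES graph, both instances have $v_{\min}=0$ and $v_\star\ge1-5\varepsilon$. If an allocation is $1/2$-best for both, then (9) gives
$$(2-\eta)(a+b)\ge1-5\varepsilon>1+8\varepsilon-\eta/2\ge(2-\eta)v_0.$$
So it is a certificate.

**Simulating the learner.** Suppose an efficient learner solves the $1/2$-problem for both matrices in
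$$T\le\frac{2\sigma^2}{m\eta^2}\log\frac1{6\delta}\tag{10}$$
rounds. Fix a YES graph, and let $\mathbb P_1,\mathbb P_2$ be the laws of the run, cut off after $T$ rounds. The mean of each observation differs by at most $\eta$ between the two instances. By the chain rule,
$$\mathrm{KL}(\mathbb P_1,\mathbb P_2)\le\frac{Tm\eta^2}{2\sigma^2}\le\log\frac1{6\delta}.$$

Let $H_i$ be the event that the learner returns an allocation that is $1/2$-best for $\mathbf M_i$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) gives
$$\mathbb P_1(H_2)+\mathbb P_2(H_2^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_1,\mathbb P_2)}\ge3\delta.$$
Since $\mathbb P_i(H_i^c)\le\delta$, we get $\mathbb P_1(H_2)\ge2\delta$, and then $\mathbb P_1(H_1\cap H_2)\ge\delta$.

Given a graph, simulate the learner under $\mathbf M_1$ for $T$ rounds, repeat $O(1/\delta)$ times, and accept if some output is a certificate. The learner reads only polynomially many bits, so the Gaussian rewards can be simulated with negligible error in total variation. This test runs in polynomial time, never accepts a NO graph, and accepts a YES graph with probability at least $2/3$. That contradicts Theorem 4.3.

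So no efficient learner achieves (10). Finally, $\eta^{-2}=\Omega(\Phi(d,D))$, and $\log\frac1{6\delta}\ge\frac15\log\frac1\delta$ for $\delta\le1/10$. ∎

### B.3 Proof of Corollary 5.3

Use the instances of Appendix B.2 with $\eta=T^{-1/2}$. For a small enough $c$, we have $\eta\in[100\varepsilon,1]$. Now $\mathrm{KL}(\mathbb P_1,\mathbb P_2)\le1/2$, so by Pinsker's inequality the two laws are within total variation $1/2$.

Fix a YES graph. Suppose that, under each matrix, the learner ever plays a certificate with probability at most $\varepsilon$. For the allocation of a given round, let $\theta=a/(a+b)$, with $\theta=0$ if $a+b=0$. Unless this allocation is a certificate, (9) gives
$$\mathrm{val}_1\le v_0(1-\eta(1-\theta)),\qquad\mathrm{val}_2\le v_0(1-\eta\theta).$$
Since $\mathbb E_1\theta-\mathbb E_2\theta\le1/2$ and values are at most $1$,
$$\mathbb E_1\mathrm{val}_1+\mathbb E_2\mathrm{val}_2\le v_0(2-\eta/2)+2\varepsilon\le1+10\varepsilon-\eta/4.$$
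The two expected regrets therefore sum to at least $mT(\eta/4-15\varepsilon)\ge mT\eta/10$. One of them is at least $m\sqrt T/20=\sigma\sqrt{mT}/20$.

A learner with smaller regret must thus play a certificate with probability more than $\varepsilon$ under one of the two matrices, on every YES graph. Simulating it $O(1/\varepsilon)$ times under each matrix contradicts Theorem 4.3. ∎

## C. The Four Special Graphs

Stars and matchings are bipartite, and alternating sides along a circle cuts at least $2/3$ of its edges. With these cuts as $\Pi_2$, (3) gives a ratio of at least $2/3$.

Now consider the complete graph on at least three nodes, normalized as in Appendix A.1. In Cases 1 and 2 the ratio is at least $0.6$. Otherwise, every triangle has an edge on which an optimal allocation earns less than $0.9$. Averaging over triangles gives $v_\star\le29/30$, so by (3) the ratio is at least $15/29=1/2+1/58$.

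For these four graphs a constant accuracy $\xi$ therefore suffices in Appendix B.1, which gives $S=O(1)$. ∎
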